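# A Polynomial Hardness Gap for Properly Learning Mixtures of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a mixture of a fixed number of tree-structured distributions can be learned from samples, in polynomial time, by an algorithm that returns a mixture of trees. Such proper learning is possible for a single tree and for mixtures of product distributions, with no conditions on the parameters. We prove that it is impossible for two trees unless NP = RP, and that the gap is polynomial. Given samples from a mixture of two trees on $n$ variables with at most $n$ states each, it is NP-hard to find a mixture of $n^c$ trees within total variation distance $1-n^{-c}$, for an absolute constant $c>0$. This holds even if the returned components may have treewidth $n^c$. For mixtures of $k$ trees, even $n^{c\log k}$ components do not suffice. Proper learning also remains hard for two trees with four states per variable, and for three trees with three states. As applications, we obtain nearly optimal inapproximability results for maximum likelihood and for grouping populations by shared graph structure.

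## 1 Introduction

Estimating a high-dimensional distribution together with its dependence structure is a basic task in unsupervised learning. It is intractable for most families of graphical models. Trees are the classical exception, because the algorithm of Chow and Liu (1968) finds the best tree with one spanning tree computation. Many populations, however, are poorly described by any single tree.

A *mixture of trees* (Meilă and Jordan, 2000) models such a population as a union of $k$ unobserved subpopulations, each with its own tree and parameters. A learning algorithm for this model is *proper* if it returns a mixture of $k$ trees. We call it *overparameterized* if it may return more components, or components with denser graphs.

For example, suppose that a disease has two subtypes in which the same measurements depend on each other in different ways. An analyst wants a small number of graphs that together account for the data. The usual procedure alternates between assigning observations to components and refitting each tree, and adds components when the fit is poor. We ask whether any efficient procedure is guaranteed to succeed when the data really do come from two trees.

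Our main contribution is a negative answer that survives substantial overparameterization. For $q$ states per variable, no polynomial-time algorithm can learn every mixture of two trees using $q^{1/2-\delta}$ components, even to total variation error $0.99$, unless NP = RP. The proof first shows that any useful hypothesis groups subpopulations according to their graphs. It then constructs graphs that fall into two groups, but for which even polynomially many groups are hard to find.

We discuss earlier work next. Section 2 relates learning to clustering (Section 2.1), constructs the hard clustering instances (Section 2.2), and derives the learning lower bounds (Section 2.3). Section 3 treats maximum likelihood and labelled populations, and Section 4 describes the remaining cases.

### 1.1 Related Work

Hardness of structure learning often means hardness of fitting a model to data that need not come from it. Results of this kind are known for polytrees (Dasgupta, 1999), paths (Meek, 2001), bounded-treewidth networks (Srebro, 2003) and general Bayesian networks (Chickering et al., 2004). They do not settle the problem for samples drawn from the model itself, which is our setting.

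In that setting, a single tree is properly learnable in time polynomial in $n$, $q$ and the inverse accuracy (Bhattacharyya et al., 2021; see also Daskalakis and Pan, 2021). Mixtures of $k$ product distributions are properly learnable in polynomial time for fixed $k$ and $q$ (Feldman et al., 2008). For mixtures of trees, Meilă and Jordan (2000) use expectation maximization, and Kumar and Koller (2009) use fractional covering. Anandkumar et al. (2012) give a polynomial-time algorithm under rank conditions, assuming also that some variable is independent of the others within each component. Selvam et al. (2023) point out that no analogue of the Chow–Liu solution is known for choosing several trees. To our knowledge, proper learnability without such conditions was unresolved for every fixed $k\ge2$. Existing lower bounds for related models need $k$ to grow (Feldman et al., 2008; Chen and Moitra, 2019) or need many hidden variables (Mossel and Roch, 2006).

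Reducing coloring problems to proper learning goes back to Pitt and Valiant (1988), and our results for fixed alphabets follow that pattern. For 2-colorable hypergraphs of bounded edge size, however, the known gaps are subpolynomial (Dinur et al., 2005; Khot and Saket, 2017). We obtain a polynomial gap because a single long cycle can express exponentially many coloring constraints.

Several ingredients of our construction are standard in hardness of approximation:

- Sampling bundles of constraints to amplify a gap comes from work on cliques (Feige et al., 1996; Zuckerman, 1996).
- Our random functions are a sampled long code (Bellare et al., 1998), used for list decoding from erasures (Guruswami, 2003).
- Taking the level sets of an encoded proof as color classes follows Guruswami et al. (2002).
- Our intermediate problem is a form of maximum subset intersection (Clifford and Popa, 2011), with the additional promise that two solutions cover the whole ground set.

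## 2 Theory

### 2.1 Missing Edges, Overlap, and Homogeneous Clusters

All logarithms have base two, and graphs are identified with their edge sets. We use three standard facts about treewidth. It does not increase when taking minors. An $n$-vertex graph of treewidth at most $w$ has at most $wn$ edges. The $(w+1)\times(w+1)$ grid has treewidth $w+1$ for $w\ge1$.

**Definition 1.** A distribution $\nu$ on $[q]^n$ has *width at most $w$* if
$$\nu(y)=\prod_v \nu(y_v\mid y_{\mathrm{pa}(v)})$$
for a directed acyclic graph (DAG) whose skeleton has treewidth at most $w$. It is a *tree distribution* if the DAG is a rooted spanning tree, and a *Markov chain* if the DAG is a directed path. The *overlap* of two distributions is
$$\mathrm{ov}(P,Q)=\sum_y\min\{P(y),Q(y)\}=1-d_{\mathrm{TV}}(P,Q).$$

Trees and polytrees have width one, and junction trees of width $w$ have width at most $w$. A *learner* receives independent samples and returns a mixture, including a DAG for each component. It must meet its guarantee with probability at least $2/3$. Our reductions read only the DAGs, so the conditional distributions may be represented in any way.

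We begin with distributions in which each edge holds information that is available nowhere else.

**Definition 2.** A distribution $R$ *carries* a graph $F$ if $X\sim R$ can be generated from independent fair bits $(\xi_e)_{e\in F}$, with each $X_v$ an injective function of the bits on the edges at $v$.

Thus $R$ is uniform on $2^{|F|}$ points, and isolated vertices are constant. The next lemma turns a count of missing edges into a statistical distance.

**Lemma 3.** *Let $R$ carry a graph $F$ of maximum degree at most three on $n$ vertices. Let $\nu$ have width at most $w$, with skeleton $T$, and suppose $\mu=|F\setminus T|>0$. Then, for $0<\lambda\le \mu/(30wn)$,*
$$\mathrm E_{X\sim R}\left[\left(\frac{\nu(X)}{R(X)}\right)^{\lambda}\right]\le 2^{-\lambda\mu/2}.$$
*In particular, $\mathrm{ov}(R,\nu)\le 2^{-\mu^2/(60wn)}$.*

**Proof.** We use the inequality of Finner (1992). If $f_1,\dots,f_n$ are nonnegative functions of independent random variables, and each variable affects at most $t$ of them, then
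$$\mathrm E\prod_v f_v^{1/t}\le\prod_v(\mathrm E f_v)^{1/t}.$$

Put $d=\lceil 12wn/\mu\rceil$. At most $wn/d$ vertices have more than $d$ children in the DAG of $\nu$. Let $Z$ consist of the edges of $F$ at those vertices, so $|Z|\le 3wn/d\le\mu/4$.

Let $I_v$ consist of the edges of $F\setminus Z$ at $v$ that do not join $v$ to one of its parents. An edge of $F\setminus Z$ belongs to exactly one set $I_v$ if it lies in $T$, and to two otherwise. Hence
$$\sum_v|I_v|\ge |F|+\mu-2|Z|\ge |F|+\mu/2.$$
Define $f_v=2^{|I_v|}\nu(X_v\mid X_{\mathrm{pa}(v)})$. Since $R(X)=2^{-|F|}$,
$$\frac{\nu(X)}{R(X)}\le 2^{-\mu/2}\prod_v f_v.$$

Fix all bits outside $I_v$. This fixes $X_{\mathrm{pa}(v)}$, while the $2^{|I_v|}$ settings of the remaining bits give distinct values of $X_v$. The average of $f_v$ over these settings is therefore at most one.

Now condition on the bits in $Z$. Every other bit affects only the functions belonging to its two endpoints and their children, of which there are at most $t=2d+2$. Finner's inequality gives $\mathrm E\prod_v f_v^{1/t}\le1$. Because $\mu\le3n/2$, we have
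$$t\le 24wn/\mu+4\le30wn/\mu\le 1/\lambda.$$
Jensen's inequality then gives $\mathrm E\prod_v f_v^\lambda\le1$, proving the first claim. For the second, use $\min\{x,y\}\le x^{1-\lambda}y^\lambda$ with $\lambda=\mu/(30wn)$. ∎

We next consider a population made of many subpopulations, each carrying its own forest.

**Definition 4.** A *family* consists of forests $(F_u)_{u\in U}$ of maximum degree at most three on a common set of $n_0$ vertices. Write $N=|U|$.

- A set $A\subseteq U$ is *homogeneous* if $\bigcup_{u\in A}F_u$ is a forest.
- The family is *$w$-rigid* if this union has treewidth greater than $w$ whenever $A$ is not homogeneous.
- An *$\ell$-fold encoding* is a distribution $P=\frac1N\sum_uR_u$ whose variables include $\ell$ disjoint copies of the vertex set. Here $R_u$ carries the graph $F_u^\ell$ obtained by placing $F_u$ on each copy.

A set is homogeneous exactly when one tree contains all of its forests. Every family is 1-rigid.

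**Theorem 5.** *Let $P$ be an $\ell$-fold encoding, on $n$ variables, of a $w$-rigid family. Let $Q$ be a mixture of $K$ components of width at most $w$, and let $0<\theta<1$. From the family and the skeletons of $Q$, one can compute in polynomial time homogeneous sets $A_1,\dots,A_K$ with*
$$\frac{|A_1\cup\dots\cup A_K|}{N}\ge(1-\theta)\left(\mathrm{ov}(P,Q)-NK\,2^{-(\theta\ell)^2/(60wn)}\right).$$

**Proof.** Let $\nu_j$ and $T_j$ be the components and their skeletons. For each copy $z\in[\ell]$, let $A_j^z$ consist of the indices $u$ for which $T_j$ contains the $z$th copy of $F_u$. The union of these forests has treewidth at most $w$, so $A_j^z$ is homogeneous by rigidity.

Say that $T_j$ *fits* $u$ if $|F_u^\ell\setminus T_j|<\theta\ell$. Let $U'$ be the set of indices fitted by some skeleton. On nonnegative numbers, the minimum is monotone and subadditive in each argument. Lemma 3 therefore gives
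$$\mathrm{ov}(P,Q)\le\frac{|U'|}{N}+\sum_{u\notin U'}\sum_{j=1}^K\mathrm{ov}(R_u,\nu_j)\le\frac{|U'|}{N}+NK\,2^{-(\theta\ell)^2/(60wn)}.$$
Each $u\in U'$ belongs to $\bigcup_jA_j^z$ for more than $(1-\theta)\ell$ copies $z$. Return the sets from the copy for which this union is largest. ∎

A learner with few components and appreciable overlap must therefore find a large homogeneous set.

### 2.2 Forests That Are Hard to Cluster

Our starting point is a low-error form of the PCP theorem.

**Theorem 6 (Raz and Safra, 1997; Dinur et al., 2011).** *There are constants $D\in\mathbb N$, $\gamma>0$ and $0<\beta<1$, and a polynomial-time reduction with the following properties. It maps a 3SAT formula to a list of $m$ constraints, each on at most $D$ variables over an alphabet $\Gamma$, where $\log|\Gamma|=\Theta((\log m)^\beta)$. If the formula is satisfiable, some assignment satisfies every constraint. Otherwise, every assignment satisfies at most a fraction $|\Gamma|^{-\gamma}$ of them.*

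We may assume that $m$ is at least the length of the formula, and asymptotic statements refer to $m\to\infty$. We arrange our forests in a square array. Each row examines a bundle of constraints, and each position in the row records one random bit about an assignment to that bundle.

**Definition 7.** Fix an integer $a\ge1$. Given the constraints of Theorem 6, set
$$H=m^a,\qquad \rho=|\Gamma|^{-\gamma/2},\qquad t=\left\lceil\frac{\log H}{\log(1/\rho)}\right\rceil.$$
For an integer $1\le w\le8H^2$, the *array family* $(F_{ij})_{(i,j)\in[H]^2}$ is constructed as follows.

1. For each row $i$, sample $t$ constraints independently and uniformly. A *label* of the row is any assignment to the variables in these constraints.
2. For each $(i,j)$, sample an independent uniformly random function $f_{ij}$ from the labels of row $i$ to $\{0,1\}$.
3. A *test* is a nonempty set $I$ of at most $D+1$ rows. An *option* for $I$ is a pair $(\sigma,b)$, where $b\in\{0,1\}$ and $\sigma$ assigns the variables of these rows so as to satisfy all their constraints. Write $\sigma_i$ for the label induced on row $i$.
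4. Obtain a graph $W$ from the $(w+1)\times(w+1)$ grid by splitting each vertex of degree four into two adjacent vertices of degree three. For each test, take a separate copy of $W$. Replace each of its edges by a path having one edge for every option of that test.
5. For every test $I$ containing $i$, put into $F_{ij}$ all edges whose option $(\sigma,b)$ satisfies $f_{ij}(\sigma_i)\ne b$.

If some test has no option, the formula is unsatisfiable, and all our reductions stop with that answer. We assume from now on that this does not happen.

For large $m$, each row has at most
$$|\Gamma|^{Dt}\le|\Gamma|^DH^{2D/\gamma}\le\Lambda:=H^{\lceil D+2D/\gamma\rceil}$$
labels. There are at most $H^{D+1}$ tests, each with at most $2\Lambda^{D+1}$ options. The construction therefore takes polynomial time and uses $n_0\le H^C$ vertices, where $C$ is an absolute constant independent of $a$. All degrees are at most three. When $w=1$, the graph $W$ is a cycle and all degrees are at most two.

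Say that $A\subseteq[H]^2$ *passes* a test $I$ if some option $(\sigma,b)$ satisfies
$$f_{ij}(\sigma_i)=b\qquad\text{for all }(i,j)\in A\text{ with }i\in I.$$

**Lemma 8.** *Each $F_{ij}$ is a forest, the array family is $w$-rigid, and a set is homogeneous if and only if it passes every test.*

**Proof.** Consider the union of the graphs indexed by $A$, within the copy of $W$ belonging to a test. If $A$ passes the test, the edge of the passing option is absent from every replacement path. No cycle remains in this copy.

If $A$ fails the test, every option is contradicted by some member of $A$. The union then contains the entire subdivision of $W$. This has the grid as a minor, so its treewidth exceeds $w$.

Finally, a singleton passes every test, by a suitable choice of $b$. ∎

**Theorem 9.** *The array family has the following properties.*

1. *If the formula is satisfiable, then $[H]^2$ can be partitioned into two homogeneous sets.*
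2. *If it is unsatisfiable, then with probability $1-o(1)$, every homogeneous set $A$ has fewer than $m$ rows that contain $m$ or more of its elements. In particular, $|A|\le2mH$.*

**Proof.** For part 1, let $\sigma$ satisfy all constraints and define
$$A_b=\{(i,j):f_{ij}(\sigma_i)=b\},\qquad b\in\{0,1\}.$$
The set $A_b$ passes each test using $b$ and the restriction of $\sigma$.

For part 2, we first establish two properties of the random choices.

*Any $m$ rows together contain more than $\rho m$ of the constraints.* Fix a set of at most $\rho m$ constraints. A row lies within it with probability at most $\rho^t\le1/H$. The probability that at least $m$ rows do so is at most $\binom HmH^{-m}\le1/m!$. A union bound over the sets of constraints gives failure probability at most $2^m/m!=o(1)$.

*No row has a large constant rectangle.* Put $L=\lceil2\log(H\Lambda)\rceil$, so $L=O(\log m)$ and $L\le m$ for large $m$. Consider the event that some row has $L$ columns and $L$ labels on which all $L^2$ function values agree. Its probability is at most
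$$2H(H\Lambda)^L2^{-L^2}\le2H\,2^{-L^2/2}=o(1).$$

Assume both properties, and let $A$ be homogeneous. Call a row *full* if it contains at least $m$ elements of $A$. Suppose that there are at least $m$ full rows.

For a full row $i$, let $\mathcal L_i$ consist of the labels $\pi$ for which $f_{ij}(\pi)$ has the same value for all $j$ with $(i,j)\in A$. The rectangle property gives $|\mathcal L_i|<2L$. The list is nonempty because $A$ passes the test $\{i\}$.

For every variable $x$ occurring in a full row, fix one such row $i(x)$. Independently for each $x$, choose a uniform label from $\mathcal L_{i(x)}$ and give $x$ its value under that label. Assign the other variables arbitrarily.

Consider a constraint $\psi$ in a full row $i$. The set
$$I=\{i\}\cup\{i(x):x\text{ occurs in }\psi\}$$
is a test. Let $(\sigma,b)$ be an option with which $A$ passes it. Then $\sigma$ satisfies $\psi$, and $\sigma_{i(x)}\in\mathcal L_{i(x)}$ for every variable $x$ of $\psi$. Our random assignment therefore agrees with $\sigma$ on all these variables with probability at least $(2L)^{-D}$.

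The full rows contain more than $\rho m$ constraints. Hence some assignment satisfies a fraction greater than $\rho(2L)^{-D}$ of the constraints. Now $(2L)^D$ is polylogarithmic in $m$, whereas $1/\rho=2^{\Omega((\log m)^\beta)}$. For large $m$, this fraction exceeds $\rho^2=|\Gamma|^{-\gamma}$, contradicting Theorem 6.

Thus fewer than $m$ rows are full. They contribute at most $mH$ elements to $A$, and the remaining rows contribute at most $mH$ more. ∎

Since $a$ can be any constant, Theorem 9 separates families that need two clusters from families that need nearly $\sqrt N$.

### 2.3 The Hardness of Learning

It remains to choose an encoding in which every homogeneous set gives a single tree distribution. We must be able to sample this encoding without knowing which sets are homogeneous.

**Theorem 10.** *Fix an integer $s\ge1$ and $\delta>0$. Unless NP = RP, no learner running in time polynomial in $n$ and $q$ has the following guarantee: for every mixture $P$ of at most $2^s$ tree distributions on $[q]^n$, it returns a mixture $Q$ of some number $K$ of components, each of width at most $q$, such that*
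$$\mathrm{ov}(P,Q)\ge K\,q^{-s/2+\delta}.$$
*This holds even for $q\le n\le q^{C'}$, where $C'$ is an absolute constant. If the returned components must have width one, it holds even when the components of $P$ are Markov chains.*

**Proof.** Construct the array family with $a\ge s/\delta$ and $w=q=8H^2$. Take $s$ disjoint copies of its vertex set, called *blocks*. For $u=(u_1,\dots,u_s)\in([H]^2)^s$, place $F_{u_p}$ on block $p$. This gives a $w$-rigid family of $N=H^{2s}$ forests on $sn_0$ vertices.

Set $\ell=240qsn_0H$ and $n=\ell sn_0$. For large $m$, we have $q\le n\le q^{C'}$ with $C'$ absolute.

To sample $P$, choose $u$ uniformly and put an independent fair bit on each edge of $F_u^\ell$. A variable in any copy of block $p$ displays $u_p$ together with three bits, one for each possible incident edge. Absent edges display zero. This uses $8H^2=q$ states, defines an $\ell$-fold encoding, and can be sampled in polynomial time.

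*Suppose that the formula is satisfiable.* Consider all $\ell$ copies of block $p$, and condition on $u_p\in A_b$, where $A_b$ is a nonempty set from Theorem 9. The edges that can carry a bit form a forest. Extend it to a rooted spanning tree of these variables, and order the variables with parents first.

Given all earlier variables, a nonroot variable copies $u_p$ from its parent. If the edge to its parent carries a bit, it copies that bit too. Its other bits are fresh or zero, as determined by $u_p$. Its conditional law thus depends only on its parent, so we have a tree distribution.

The variables belonging to each block therefore follow a mixture of at most two trees. Different blocks are independent, so $P$ is a mixture of at most $2^s$ trees.

Run the learner on $P$ and apply Theorem 5 with $\theta=1/2$. Our choice of $\ell$ gives $(\theta\ell)^2/(60wn)\ge H$. When the learner succeeds, one of the resulting homogeneous sets has size at least
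$$\frac N2\left(q^{-s/2+\delta}-N2^{-H}\right)=\Omega(H^{s+2\delta}).$$

*Suppose that the formula is unsatisfiable.* Each coordinate projection of a homogeneous set is homogeneous. By Theorem 9, with probability $1-o(1)$, every homogeneous set has size at most
$$(2mH)^s=O(H^{s+\delta}).$$

We can now decide 3SAT. Run the learner for its allotted time and compute the sets of Theorem 5. Accept if one of them has more than $(2mH)^s$ elements and its forests have an acyclic union. This check is valid whatever the learner does on unsatisfiable instances. It follows that NP $\subseteq$ BPP, which implies NP = RP.

For the last assertion, use $w=1$ and keep $q$ and $\ell$ as defined above. The forest in each block is then a union of paths, so it extends to a spanning path. ∎

**Corollary 11.** *There is an absolute constant $c>0$ such that the following holds for every fixed $k\ge2$. Unless NP = RP, mixtures of $k$ trees with $q\le n$ cannot be learned in polynomial time to total variation error $1-n^{-c\log k}$ using at most $n^{c\log k}$ components of width at most $n^c$.*

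**Proof.** Take $s=\lfloor\log k\rfloor$, $\delta=s/4$ and $c=1/(16C')$. Then $n^c\le q$ and $n^{2c\log k}\le q^{s/4}$, so Theorem 10 applies. ∎

The large alphabet above lets every variable display its subpopulation. Over a fixed alphabet, we instead let a chain of additional variables locate the subpopulation.

**Theorem 12.** *Unless NP = RP, no polynomial-time learner achieves total variation error $1/n$ in either of the following settings.*

1. *The target is a mixture of $k\ge3$ trees with $q=3$, and the output is a mixture of at most*
$$K=\max\left\{2k-1,\ \binom{k}{\lfloor k/2\rfloor}-1\right\}$$
*trees.*
2. *The target is a mixture of two trees with $q=4$, and the output is a mixture of $K=2$ trees.*

**Proof.** For part 1, it is NP-hard to distinguish $k$-colorable graphs from graphs that are not $K$-colorable. Barto et al. (2021) prove this for $2k-1$ colors when $k\ge3$. Wrochna and Živný (2020) prove it for $\binom{k}{\lfloor k/2\rfloor}-1$ colors when $k\ge4$.

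Let $U$ be the vertex set of the input graph. For each edge $\{u,u'\}$, create a *conflict*: a new four-cycle, with one perfect matching in $F_u$ and the other in $F_{u'}$. The homogeneous sets are exactly the independent sets. Put each index in a *cell* of its own.

For part 2, use the NP-hardness of 2-coloring 3-uniform hypergraphs (Lovász, 1973). Create an index for each vertex $x$ and each incidence $(x,e)$, with a conflict between $x$ and $(x,e)$. For each hyperedge, create a new triangle and give one edge to each of its three incidences. These three incidences form a cell, and each vertex index forms a cell of its own.

In a partition into two homogeneous sets, every $(x,e)$ has the opposite color to $x$, and no three incidences of a hyperedge share a color. These conditions are also sufficient. Such a partition therefore exists exactly when the hypergraph is 2-colorable.

We use the same encoding for both families. Each $F_u$ is a matching. A cycle vertex displays $0$ unless one of its two edges carries the bit $1$, in which case it displays which edge that is. This needs three states and is injective in the bit at that vertex.

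Order the cells. For each $u'\in U$, add a position variable recording which of the following holds for the sampled index $u$:

- its cell precedes that of $u'$;
- its cell follows that of $u'$;
- $u=u'$;
- $u\ne u'$, but they share a cell.

The fourth state occurs only in part 2. Position variables are constant under each $R_u$, so Definition 4 applies.

We claim that a uniform choice of $u$ from a nonempty homogeneous set $A$ gives a tree distribution. Each cell contains at most two members of $A$. Choose one of them, or any index of the cell if there are none, and call its position variable the *head* of the cell. The head identifies $u$ whenever $u$ is in that cell. It also determines the cell's other position variables.

The heads form a Markov chain. Indeed, if a head says that $u$ lies in a later cell, then all earlier heads say so too. In every other case, the next head is determined.

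Each nontrivial component of $\bigcup_{u\in A}F_u^\ell$ is a star with one or two edges, all belonging to indices of one cell. Attach its center to the head of that cell. Given $u$, the stars are independent, the law of each center is determined by its head, and each leaf is a function of its center. All remaining variables are constant. This proves the claim. Colorable instances thus give mixtures of at most $k$ trees, with $k=2$ in part 2.

Finally, add isolated vertices to make $N$ large, and set $\ell=1920N^3n_0$ and $\theta=1/(4N)$. Then $4N\le n=\ell n_0+N\le2\ell n_0$. If the learner succeeds, Theorem 5 with $w=1$ produces $K$ homogeneous sets covering a fraction at least
$$\left(1-\frac1{4N}\right)\left(1-\frac1n-NK2^{-N}\right)>1-\frac1N$$
of the indices. They therefore cover all of $U$. Such a cover can be checked in polynomial time and does not exist for negative instances. ∎

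Taken together, these results show that choosing the graphs is already the hard part of learning. A good hypothesis reveals a homogeneous clustering (Theorem 5), and such a clustering is hard to find (Theorem 9). This gives a polynomial gap for large alphabets (Theorem 10), while ordinary coloring gives a gap exponential in $k$ for three states (Theorem 12).

## 3 Applications

### 3.1 Maximum Likelihood

The Chow–Liu algorithm maximizes the likelihood of one tree exactly. For two trees, the uniform distribution is trivially within $n\log q$ of the best average log-likelihood. We show that the exponent of $n$ in this guarantee cannot be improved. In the positive instances, the data are sampled from a mixture of two Markov chains.

**Theorem 13.** *Fix $0<\delta<1/2$. Given a data set in $[q]^n$, with $q\le n$, and a number $\tau$, it is NP-hard under randomized reductions to distinguish the following cases.*

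1. *Some mixture of two Markov chains has average log-likelihood at least $\tau$.*
2. *Every mixture of at most $q^{1/2-\delta}$ trees has average log-likelihood at most $\tau-n^{1-\delta}$.*

**Proof.** Use the encoding of Theorem 10 with $s=w=1$ and $a\ge1/\delta$. Replace the number of copies by $\ell=H^g$, for a fixed integer $g>\max\{2,C/\delta\}$. Thus $N=H^2$ and $n=\ell n_0$.

Draw $M$ observations from $P$, for a polynomial $M$ chosen below. Let $\tau$ be their average log-likelihood under $P$, rounded down. This is computable because an observation displaying $u$ has probability $2^{-\ell|F_u|}/N$. A satisfiable formula gives case 1.

Suppose that the formula is unsatisfiable and the conclusion of Theorem 9 holds. Put $K=\lfloor q^{1/2-\delta}\rfloor$. Say that a tree fits $u$ if it misses fewer than $\ell/2$ edges of $F_u^\ell$. Averaging over copies, as in Theorem 5, shows that a tree fits at most $4mH$ indices. Any $K$ trees therefore fit at most $12H^{2-\delta}\le N/2$ indices.

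We first discretize the parameters. Given a tree distribution, round every table entry up to a multiple of $1/(nq)$ and renormalize each conditional distribution. The probability of any point decreases by a factor of at most $(1+1/n)^n\le e$. There are at most $n^n(nq+1)^{nq^2}$ resulting distributions.

Fix a $K$-tuple $(\nu_1,\dots,\nu_K)$ of these distributions. For an observation $y$ displaying $u$, define
$$Z(y)=\log\max_j\frac{\nu_j(y)}{R_u(y)}+\frac\ell4\,\mathbf 1\{\text{none of the trees fits }u\}.$$
Put $\lambda=1/(60n_0)$. Apply Lemma 3 to the indices fitted by no tree, and Jensen's inequality to the others. This gives $\mathrm E_P\,2^{\lambda Z}\le K$. By Markov's inequality, the sample average of $Z$ exceeds $(1+\log K)/\lambda$ with probability at most $2^{-M}$.

Choose the polynomial $M$ large enough for a union bound over all tuples, and so that every index has frequency at least $1/(2N)$ with probability $1-o(1)$. Then, for every tuple, at least a quarter of the observations have an index fitted by no tree.

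A mixture is pointwise at most the maximum of its components, and $P(y)=R_u(y)/N$. Thus every mixture $Q$ of $K$ trees satisfies
$$\frac1M\sum_{i=1}^M\log\frac{Q(y_i)}{P(y_i)}\le\log(eN)+60n_0(1+\log K)-\frac\ell{16}.$$
By the choice of $g$, the two positive terms and $n^{1-\delta}$ are all $o(\ell)$. The right-hand side is therefore at most $-n^{1-\delta}-1$ for large $m$, giving case 2. ∎

### 3.2 Clustering Labelled Populations

Suppose that data are collected from $N$ known populations, and that each population's distribution has already been learned. We wish to group the populations so that each group shares a tree, while parameters may vary within a group. Using $N$ groups is always possible. The next result shows that this is nearly the best efficient guarantee, even for binary variables with bounded interactions.

For a forest $F$, consider the Ising model on $\{-1,1\}^n$ with probabilities proportional to $\exp\big(\sum_{\{v,v'\}\in F}y_vy_{v'}\big)$. By uniqueness of the multilinear expansion of its logarithm, it factorizes over a tree $T$ exactly when $F\subseteq T$.

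**Theorem 14.** *Fix an integer $s\ge1$ and $\delta>0$. Given $N$ such Ising models, each of maximum degree at most two, it is NP-hard under randomized reductions to distinguish the following cases.*

1. *The models can be partitioned into $2^s$ groups, each factorizing over a common tree.*
2. *At most $N^{1/(s+1)+\delta}$ of the models factorize over any one tree.*

**Proof.** Fix an integer $g>1/\delta$, put $h=m^g$, and construct the array family with $H=h^s$ and $w=1$. Index the models by $(i_1,\dots,i_{s+1})\in[h]^{s+1}$, so $N=h^{s+1}$.

Use $s$ disjoint copies of the array family's vertex set. For copy $p$, identify the prefixes $(i_1,\dots,i_p)$ with distinct rows. A model receives on this copy the forest whose row is its prefix and whose column is $i_{p+1}$.

If the formula is satisfiable, Theorem 9 assigns each model one of two colors in each copy. Grouping by the resulting color vectors gives case 1.

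Otherwise, assume the conclusion of Theorem 9, and let $A$ be a set of models sharing a tree. Let $r_p$ count its distinct prefixes of length $p$. The forests used by $A$ in each copy form a homogeneous set, so
$$r_1\le h,\qquad r_{p+1}\le mr_p+mh.$$
Induction gives $|A|=r_{s+1}\le(2m)^sh$. For large $m$, this is at most $N^{1/(s+1)+\delta}$. ∎

Consequently, for every $\varepsilon>0$ there is a constant $k$ such that finding $N^{1-\varepsilon}$ groups is NP-hard even when $k$ groups suffice.

## 4 Discussion

We have shown that the guarantees available for one tree and for mixtures of product distributions do not extend to mixtures of trees. Unless NP = RP, proper learning in polynomial time is impossible whenever $k\ge2$ and $q\ge4$, and whenever $k\ge3$ and $q\ge3$. When the alphabet may grow, some polynomial amount of overparameterization is still insufficient. Efficient proper learners therefore need restrictions on the target, such as those of Anandkumar et al. (2012).

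These results concern the form and size of the hypothesis, and they do not rule out unrestricted density estimation. The targets in Theorem 10, for instance, can be learned with at most $q^s$ trees by fitting one tree for each displayed index. We also leave open proper learning for binary variables, the case $k=2$, $q=3$, and whether a gap polynomial in $n$ holds when both $k$ and $q$ are fixed.
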